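# Sharp limits on transferring an edge flux law between point clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

MEEC-Net learns one flux kernel on the edges of an $\epsilon$-ball graph and reuses it on other point clouds. Its $O(h)$ error bound requires the kernel to approximate the tangential component of a flux. For a scalar state, the only fluxes so representable are isotropic and affine in the gradient. We study the worst-case error for general kernels. We assume a scalar state, uniformly monotone kernels with $s$ bounded derivatives, correspondingly smooth data and solutions, quasi-uniform clouds of spacing $h$ in $\mathbb R^d$ with $d\ge2$, and Dirichlet values on a collar.

For large fixed $R=\epsilon/h$, the error has a floor that survives refinement. Its exact order is $R^{-sd/(d-1)}$ for $s<d-1$, $R^{-d}\log R$ for $s=d-1$, and $R^{-s-1}$ for $s>d-1$. Local nonnegative weights achieve this order on every cloud, and on the cubic lattice no weights do better. For Lipschitz kernels the best rate over all radii and weights is $h^{d/(2d-1)}$, up to a logarithm when $d=2$. With nonnegative MEEC weights we also find the optimal exponent for $2\le s\le d-1$, and show that no finite $s$ allows a second-order worst-case bound.

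## 1 Introduction

A constitutive law learned locally is useful to the extent that it means the same thing on every discretization. Shaffer, Kinch, Hsieh and Trask [1] base MEEC-Net on this idea. Their meshfree exterior calculus (MEEC) assigns volumes to nodes and areas to edges so that the divergence is exact on affine fields. A shared kernel then maps the features of each edge to a flux. They bound the solution error by a multiple of $h+\gamma$, where $\gamma$ measures how far the kernel is from the tangential component of the true flux.

An edge sees the gradient of the state only along itself. Anisotropic laws, and laws nonlinear in the gradient, therefore cannot have $\gamma=0$ (§3). They can still be represented by averaging the kernel over directions. A cloud supplies only finitely many directions at each node, and the moment conditions of MEEC control only the lowest moments of their distribution. We determine what this costs when the weights are computed before the kernel is known, as they are in [1].

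For an integer $s\ge1$ and $R\ge1$, put $\beta=\min(s,2)$ and

$$
E_s(R)=\begin{cases}R^{-sd/(d-1)}, & s<d-1,\\ R^{-d}\log(2R), & s=d-1,\\ R^{-s-1}, & s>d-1.\end{cases}
$$

*Contributions.* All results concern the scalar, uniformly monotone problem class $\mathcal P_s$ of §3.

**1. An error bound for general kernels** (§4). For large $R$, every quasi-uniform cloud carries local nonnegative MEEC weights with error $O(\epsilon^\beta+E_s(R))$. A cell-by-cell quadrature estimate would give $R^{-s}$ in place of $E_s(R)$.

**2. A matching floor** (§5). On the cubic lattice, any weights on the $\epsilon$-ball graph have worst-case error at least $cE_s(R)$. The same amount separates the discrete solutions on two clouds, so the floor does not depend on the choice of continuum limit.

**3. Optimal rates** (§5). For Lipschitz kernels and $C^{1,1}$ fields the best rate is $h^{3/5}$ in three dimensions, and $h^{2/3}$ up to a logarithm in two. The $O(h)$ bound of [1] thus cannot be extended to this class by any choice of weights or radius. For $s\ge2$ and nonnegative MEEC weights we prove the lower bound $h^{2sd/(sd+2d-2)}$. Its exponent is attained when $s\le d-1$.

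## 2 Related Work

**Pairwise schemes for nonlinear laws.** Averaging a bond law over directions is the principle of bond-based peridynamics [2]. For the $p$-Laplacian with $p\ge3$, del Teso and Lindgren [3] prove convergence of a ball stencil on a lattice when $h=o(\epsilon^{3/2})$. Weihs, Fadili and Thorpe [4] obtain rates for a nonlocal gradient flow. Both treat degenerate laws, which we do not. Standard comparisons of sums with integrals give errors $\epsilon+h/\epsilon$ for graph Laplacians [5] and $(h/\epsilon)^s$ for particle quadrature [6]. Wide-stencil schemes reduce angular error by interpolating between nodes [7], which an edge kernel cannot do. We know of no earlier matching upper and lower bounds for a shared kernel on arbitrary clouds.

**Meshfree weights.** Seibold [8] constructs positive stencils without symmetry. Conservative operators are obtained by global solves in [1, 9], and by assembly from background cells in [10]. Our weights also use background cells, with a positive scattered-point quadrature in the spirit of [11].

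**Directions in point sets.** Our Fourier estimate is close to the work of Iosevich, Mourgoglou and Senger [12] on direction sets, where the exponent $d-1$ is also critical. It is also related to the free path bounds of Bourgain, Golse and Wennberg [13]. The empty slabs beside rational hyperplanes in Appendix D come from the periodic Lorentz gas [13, 14]. Hiding a function between sample points is Bakhvalov's method [15].

## 3 Background and Problem Setting

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be a nonempty bounded open set. Write $S$ for the unit sphere and $de$ for its uniform probability measure. Fix $q\in(0,1]$. A cloud $\mathcal X=\{x_i\}\subset\mathbb R^d$ is *quasi-uniform* if its nodes are at least $qh$ apart and every open ball of radius $\sqrt d\,h$ contains a node. The lattice $h\mathbb Z^d$ is an example. Nodes in $\Omega$ are interior, and the others carry Dirichlet values.

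Throughout, $h\le\epsilon\le1$ and $R=\epsilon/h$. For a pair of nodes put

$$
\eta_{ij}=x_j-x_i,\quad r_{ij}=|\eta_{ij}|,\quad e_{ij}=\frac{\eta_{ij}}{r_{ij}},\quad \bar v_{ij}=\frac{v_i+v_j}2,\quad D_{ij}v=\frac{v_j-v_i}{r_{ij}}.
$$

**Weights.** *Weights* are volumes $m_i>0$ and real areas $a_{ij}=a_{ji}$ supported on $0<r_{ij}<\epsilon$. They are *admissible* if $a_{ij}\ge0$, $C_m^{-1}\le m_i/h^d\le C_m$, and the MEEC moment conditions

$$
\sum_j a_{ij}\eta_{ij}=0,\qquad \sum_j a_{ij}\eta_{ij}\eta_{ij}^\top=2m_iI \tag{1}
$$

hold at interior nodes. Here $C_m$ is any fixed constant, large in terms of $d$ and $q$. We write

$$
\Delta_hv_i=\frac1{m_i}\sum_j a_{ij}(v_j-v_i),\qquad \langle v,w\rangle_a=\frac12\sum_{i,j}a_{ij}(v_j-v_i)(w_j-w_i),\qquad \|v\|_h^2=h^d\sum_{x_i\in\Omega}v_i^2,
$$

and $\|v\|_a^2=\langle v,v\rangle_a$.

**The scheme.** Let $\mu=(\mu_0,\dots,\mu_M)$ be parameter fields, with $M\ge2d$ fixed. Absorbing the background diffusion into the kernel, the MEEC-Net equation is

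$$
-\sum_j a_{ij}r_{ij}\,\mathcal K\big(D_{ij}u_h,\,e_{ij},\,\bar\mu_{ij},\,D_{ij}\mu\big)=m_if(x_i)\quad(x_i\in\Omega), \tag{2}
$$

with $u_h=u$ at the other nodes. The direction $e_{ij}$ is available in the architecture of [1], as the edge projections of $d$ constant vector parameters. In the planar advection benchmark there, the velocity alone determines it.

The associated continuum equation is $-\nabla\cdot\sigma=f$, where

$$
F(x,e)=\mathcal K\big(\partial_eu(x),e,\mu(x),\partial_e\mu(x)\big),\qquad \sigma(x)=d\int_S F(x,e)\,e\,de. \tag{3}
$$

If $F(x,\cdot)$ is the tangential component of a vector, then $\sigma(x)$ is that vector. This is the case analyzed in [1], and it is restrictive. Fix the parameters and suppose that $\mathcal K(\xi\cdot e,e)=\sigma(\xi)\cdot e$ for all gradients $\xi$ and all $e$. Then $\sigma(\xi)-\sigma(\xi')$ is always parallel to $\xi-\xi'$. Comparing the sides of a triangle gives $\sigma(\xi)=\kappa\xi+\sigma(0)$ with $\kappa$ scalar.

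The average (3) reaches further. The kernel $t+t^3$ gives $\sigma=(1+\frac3{d+2}|\nabla u|^2)\nabla u$. For positive definite $A$, the kernel $(\det A)^{-1/2}(e^\top A^{-1}e)^{-(d+2)/2}\,t$ gives $\sigma=A\nabla u$.

**Problem class.** Fix $L\ge2$. A triple $(\mathcal K,\mu,u)$ belongs to $\mathcal P_s$ if the following hold.

1. The kernel $\mathcal K(t,e,b,z)$ is continuous, and it respects orientation: $\mathcal K(-t,-e,b,-z)=-\mathcal K(t,e,b,z)$.
2. The function $\mathcal K-t/L$ is nondecreasing in $t$.
3. The $W^{s,\infty}$ norm of $\mathcal K$ on $\{|t|,|b|,|z|\le1,\ e\in S\}$ is at most $L$.
4. The $W^{s+1,\infty}(\mathbb R^d)$ norms of $u$ and $\mu$ are at most $1$.
5. The $W^{\beta,\infty}(\mathbb R^d)$ norm of $f=-\nabla\cdot\sigma$ is at most $L$.

A $W^{k,\infty}$ norm means the largest supremum norm of a derivative of order at most $k$. Thus $\mathcal P_1$ consists of Lipschitz kernels with $C^{1,1}$ fields. Constants $c,C,h_0,R_0$ depend only on $d,s,L,M,q,C_m$ and $\Omega$.

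**Lemma 1 (Stability).** *Let the weights be admissible, let $v$ vanish outside $\Omega$, and let $\phi\in C_c^\infty(\Omega)$. Then*

$$
\|v\|_h\le C\|v\|_a,\qquad |\langle v,\phi\rangle_a|\le C\|\nabla^2\phi\|_\infty\|v\|_h .
$$

*For each problem in $\mathcal P_s$, the scheme (2) has exactly one solution.*

*Proof.* By (1), $|\Delta_h\phi|\le d\|\nabla^2\phi\|_\infty$ and $\Delta_h|x|^2=2d$ at interior nodes. The identity $\langle v,\phi\rangle_a=-\sum_i m_iv_i\Delta_h\phi_i$ gives the second bound. The same identity gives

$$
2d\sum_i m_iv_i^2=-\langle v^2,|x|^2\rangle_a\le C\sum_{i,j}a_{ij}r_{ij}|v_i||v_j-v_i|\le C\|v\|_a\Big(\sum_i m_iv_i^2\Big)^{1/2},
$$

which is the first bound. Hence (2) is a continuous, strongly monotone equation in finitely many unknowns. ∎

## 4 Method

The construction starts from a radial kernel and a high-order quadrature. We correct it to satisfy (1) exactly, and then show that its edge directions are well distributed.

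### 4.1 Local nonnegative weights

Fix a radial $J\in C_c^\infty(\mathbb R^d)$ with $J\ge0$ and $\int J|\zeta|^2\,d\zeta=2d$. We take $J$ supported in $\frac18\le|\zeta|\le\frac12$ and positive on $\frac14\le|\zeta|\le\frac38$. Put $n=2s+1$, and let $\mathbb Q_k$ denote the polynomials of degree at most $k$ in each variable. Divide $\mathbb R^d$ into half-open cubic *cells* of side $H=C_0h$, with $C_0$ a large constant.

**Proposition 1 (Weights).** *Let $\mathcal X$ be quasi-uniform and $R\ge R_0$. There are admissible weights with the following properties.*

1. *For every cell $Q$ and every $p\in\mathbb Q_{2n}$, $\sum_{x_i\in Q}m_ip(x_i)=\int_Qp$.*
2. *Put $a^0_{ij}=\epsilon^{-d-2}m_im_jJ(\eta_{ij}/\epsilon)$. For some $\theta\in[\frac12,1]$ with $1-\theta\le CR^{-2s-2}$,*
$$0\le a_{ij}-\theta a^0_{ij}\le CR^{-2s-2}\epsilon^{-d-2}m_im_j .$$
3. *The area $a_{ij}$ depends only on the nodes in the cells of $x_i$ and $x_j$.*

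The proof is in Appendix A.

### 4.2 Distribution of edge directions

In the next lemma lengths are measured in units of $\epsilon$. Let $m=\sum_i m_i\delta_{x_i}$, let $\mathcal L$ be Lebesgue measure, and put $N=n+d+2$.

**Lemma 2 (Directional quadrature).** *Let $\Phi(\zeta)=J(\zeta)|\zeta|\,g(\zeta/|\zeta|)$ with $\|g\|_{W^{s,\infty}(S)}\le1$. Let $B$ be a ball of radius $\rho$ and let $G\in C_c^\infty(B\times B)$. For $\nu=m$ and for $\nu=\mathcal L$,*

$$
\Big\|\int G(\cdot,y)\,\Phi(y-\cdot)\,d(m-\mathcal L)(y)\Big\|_{L^2(\nu)}\le C_\rho\,E_s(R)\,\|G\|_{C^N}.
$$

The function $\Phi$ is rough in angle but smooth in radius, so its Fourier transform decays like $|\xi|^{-s-1}$. This extra power improves on $R^{-s}$ once the error is averaged over nodes. The proof is in Appendix B.

**Proposition 2 (Consistency).** *Let $F(x,e)$ be odd in $e$. Suppose that $F(x,\cdot)$ is bounded in $W^{s,\infty}(S)$ and $F(\cdot,e)$ in $W^{\beta,\infty}(\mathbb R^d)$, uniformly. Let $\sigma=d\int_SF\,e\,de$, and suppose that $f=-\nabla\cdot\sigma\in W^{\beta,\infty}$. For every $v$ vanishing outside $\Omega$,*

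$$
\Big|\frac12\sum_{i,j}a^0_{ij}r_{ij}F(\bar x_{ij},e_{ij})(v_j-v_i)-\sum_im_if(x_i)v_i\Big|\le C\big(\epsilon^\beta+E_s(R)\big)\|v\|_{a^0},
$$

*where $C$ also depends on these three bounds.*

The proof is in Appendix C.

### 4.3 Analysis of the scheme

**Theorem 1 (Error bound).** *Let $\mathcal X$ be quasi-uniform and $R\ge R_0$, and use the weights of Proposition 1. For every problem in $\mathcal P_s$,*

$$
\|u_h-u\|_h+\|u_h-u\|_a\le C\big(\epsilon^\beta+E_s(R)\big).
$$

*Suppose instead that the forcing is $f=-\nabla\cdot\sigma^\star$ for another flux $\sigma^\star$, with $\sigma^\star$ and $f$ of norm at most $L$ in $W^{\beta,\infty}$. Then the bound holds with the added term $C\bar\gamma$, where $\bar\gamma=\|\sigma^\star-\sigma\|_\infty$.*

*Proof.* We prove the second statement, which contains the first. Put $F^\star=F+(\sigma^\star-\sigma)\cdot e$. It satisfies the hypotheses of Proposition 2, with flux $\sigma^\star$.

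The features of $u$ and $\mu$ on an edge differ from their midpoint values by $O(\epsilon^\beta)$. So the kernel evaluated on them satisfies

$$
\mathcal K_{ij}=F^\star(\bar x_{ij},e_{ij})+O(\epsilon^\beta+\bar\gamma).
$$

Test (2) with $v=u_h-u$. Monotonicity gives

$$
L^{-1}\|v\|_a^2\le\sum_im_if(x_i)v_i-\frac12\sum_{i,j}a_{ij}r_{ij}\mathcal K_{ij}(v_j-v_i).
$$

Only edges with an interior endpoint contribute. Over these edges, (1) and Proposition 1 give

$$
\sum a_{ij}r_{ij}^2\le C,\qquad \sum(a_{ij}-\theta a_{ij}^0)r_{ij}^2\le CR^{-2s-2}.
$$

We now make three replacements, each estimated by Cauchy–Schwarz.

- Replacing $\mathcal K_{ij}$ by $F^\star$ costs $C(\epsilon^\beta+\bar\gamma)\|v\|_a$.
- Replacing $a$ by $\theta a^0$ costs $CR^{-s-1}\|v\|_a$, because $0\le a-\theta a^0\le a$.
- Replacing $\theta$ by $1$ costs $CR^{-2s-2}\|v\|_a$, because $a^0\le2a$.

Proposition 2 bounds what remains. Since $R^{-s-1}\le CE_s(R)$, the energy bound follows. Lemma 1 gives the bound in $\|\cdot\|_h$. ∎

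**Remark 1 (Model error).** The term $\bar\gamma$ is at most $d$ times the edgewise kernel error used in [1]. It vanishes for the nonlinear and anisotropic examples of §3, where the edgewise error cannot vanish.

## 5 Results

We now prove the lower bounds. For $T\ge1$, let $\mathcal D_T=\{k/|k|:k\in\mathbb Z^d,\ 0<|k|\le T\}$. For a function $g$ on $S$, write $\bar g=\int_Sg\,de$.

**Lemma 3 (Unseen directions).** *For every $T\ge1$ there are smooth functions $g,g^*\ge0$ on $S$ with $W^{s,\infty}$ norm at most $C$. Both vanish on $\mathcal D_T$ and are invariant under the symmetries of the cube, and*

$$
\bar g\ge cE_s(T),\qquad cT^{-sd/(d-1)}\le\bar g^*\le\|g^*\|_\infty\le CT^{-sd/(d-1)} .
$$

The proof is in Appendix D. The two powers in $E_s$ have separate causes. First, $T^d$ directions cannot cover the sphere more finely than $T^{-d/(d-1)}$. Second, a belt of width $1/T$ beside each coordinate hyperplane contains no lattice direction.

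**The test problem.** Fix a nonzero $\psi\in C_c^\infty(\Omega)$ with $W^{s+1,\infty}$ norm at most $\frac12$. For a small constant $c_1$, take

$$
\mathcal K=t-c_1g(e)z_0,\qquad \mu=(\psi,0,\dots,0),\qquad u=c_1\bar g\,\psi. \tag{4}
$$

Cubic symmetry gives $d\int_Sg\,ee^\top de=\bar gI$. Hence $\sigma=\nabla u-c_1\bar g\nabla\psi=0$. So (4) lies in $\mathcal P_s$, with zero forcing and zero Dirichlet values. The same holds with $g^*$ in place of $g$.

**Theorem 2 (Transfer floor).** *Let $\mathcal X=h\mathbb Z^d$ with $h\le h_0$, and let $R\ge1$. There is a problem in $\mathcal P_s$ with $\|u\|_h\ge cE_s(R)$ for which $u_h=0$ solves (2) for every choice of weights, of either sign.*

*Proof.* Use (4) with $T=R$. Every edge direction lies in $\mathcal D_R$, where $g$ vanishes. So (2) reads $\Delta_hu_h=0$ with zero Dirichlet values. On the other hand, $\|u\|_h=c_1\bar g\|\psi\|_h\ge cE_s(R)$. ∎

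By Theorems 1 and 2, for fixed $R\ge R_0$ and small $h$, the best worst-case error over quasi-uniform clouds has order exactly $E_s(R)$. Changing the target law (3) does not remove this error, because the discrete solutions disagree with each other.

**Corollary 1 (Two clouds disagree).** *Let $\mathcal X$ be any quasi-uniform cloud with admissible weights of any radius, and let $h\le h_0$ and $R\ge1$. There are a rotation $O$ and a problem in $\mathcal P_s$ with the following two properties. The solution on $\mathcal X$ has $\|u_h\|_h\ge cE_s(R)$. The function $0$ solves the scheme on $O(h\mathbb Z^d)$ for all weights of radius $Rh$.*

*Proof.* Use (4) with $T=R$ and with $g(O^{-1}e)$ in place of $g(e)$. The second property follows as in Theorem 2. On $\mathcal X$, testing (2) with $\psi$ gives

$$
\langle u_h,\psi\rangle_a=\frac{c_1}2\sum_{i,j}a_{ij}\,g(O^{-1}e_{ij})(\psi_j-\psi_i)^2 .
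$$

The average of the right side over all rotations is $c_1\bar g\|\psi\|_a^2$, which is at least $cE_s(R)$ by Lemma 1. Choose $O$ achieving at least the average, and apply the second bound of Lemma 1. ∎

A larger radius lowers the floor, but long edges introduce errors of their own. The next theorem allows any mixture of edge lengths.

**Theorem 3 (Limits at every radius).** *Let $\mathcal X=h\mathbb Z^d$ with $h\le h_0$.*

*(a) There is a problem in $\mathcal P_1$ with $\|u\|_h\ge c\,h^{d/(2d-1)}$ for which $u_h=0$ solves (2) for every radius and every choice of weights, of either sign.*

*(b) Let $s\ge2$. For every radius and all admissible weights,*

$$
\sup_{\mathcal P_s}\|u_h-u\|_h\ge c\,h^{2sd/(sd+2d-2)} .
$$

*Proof of (a).* Put $\ell=h^{d/(2d-1)}$ and $T=4\sqrt d\,\ell/h$. Then $T^{-d/(d-1)}\asymp\ell$, so the function $g^*$ of Lemma 3 has $\bar g^*\asymp\|g^*\|_\infty\asymp\ell$.

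Keep $\mu_0=\psi$, and add $2d$ channels

$$
\mu'(x)=c_2\ell^2\big(\cos(x^k/\ell),\ \sin(x^k/\ell)\big)_{k=1}^d ,
$$

where $x^k$ are the coordinates of $x$. For a small constant $c_2$ we have $\|\mu\|_{W^{2,\infty}}\le1$. These channels distinguish long edges from infinitesimal ones:

$$
|\partial_e\mu'|=c_2\ell\ \text{ for all }x,e,\qquad |D_{ij}\mu'|\le\frac{2\sqrt d\,c_2\ell^2}{r_{ij}}\le\frac{c_2\ell}2\ \text{ when }r_{ij}\ge Th .
$$

Let $\vartheta:[0,\infty)\to[0,1]$ be Lipschitz, zero on $[0,\frac12]$, and equal to $1$ at $1$. Define

$$
\mathcal K=t-c_1\,g^*(e)\,\vartheta\big(|z'|/(c_2\ell)\big)\,z_0 ,
$$

where $z'$ is the feature of $\mu'$. Since $\|g^*\|_\infty\le C\ell$, the Lipschitz constant of $\mathcal K$ is bounded independently of $h$, and $\mathcal K$ satisfies conditions 1–3 for small $c_1$.

In (3) the factor $\vartheta$ equals $1$. So $u=c_1\bar g^*\psi$ has zero forcing, and $\|u\|_h\ge c\ell$. On a lattice edge, either $r_{ij}\le Th$ and $g^*$ vanishes, or $r_{ij}>Th$ and $\vartheta$ vanishes. Thus $u_h=0$ solves (2).

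*Proof of (b).* Let $\mathcal E$ be the supremum. By Lemma 1, every problem in $\mathcal P_s$ satisfies

$$
|\langle u-u_h,\phi\rangle_a|\le C_\phi\,\mathcal E\qquad\text{for }\phi\in C_c^\infty(\Omega). \tag{5}
$$

We first bound the weight on long edges. Take $\mathcal K=t$ and $\mu=0$. Let $u$ be a small multiple of a monomial $p$ of degree at most four, cut off outside the $1$-neighborhood of $\overline\Omega$. Then (5) gives

$$
\Big|\sum_im_i\phi(x_i)\,(\Delta_hp-\Delta p)(x_i)\Big|\le C_\phi\,\mathcal E .
$$

Fix $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$ and $\chi=1$ on $\operatorname{supp}\psi$. Expand $|y-x|^4=\sum_\alpha c_\alpha(x)y^\alpha$. Apply the last bound with $p=y^\alpha$ and $\phi=\chi c_\alpha$, and sum over $\alpha$. The Laplacian of $|y-x|^4$ vanishes at $y=x$, so

$$
\sum_i\chi(x_i)\sum_ja_{ij}r_{ij}^4\le C\mathcal E. \tag{6}
$$

Now choose $T\ge1$ with $(Th)^2=T^{-sd/(d-1)}$. Both sides equal $\tau:=h^{2sd/(sd+2d-2)}$. Use problem (4) with $g^*$. Testing (2) with $\psi$ gives

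$$
\langle u-u_h,\psi\rangle_a=c_1\bar g^*\|\psi\|_a^2-\frac{c_1}2\sum_{i,j}a_{ij}\,g^*(e_{ij})(\psi_j-\psi_i)^2 .
$$

The first term on the right is at least $c\tau$. An edge contributes to the sum only if $r_{ij}>Th$ and one endpoint lies in $\operatorname{supp}\psi$. For such an edge,

$$
g^*(e_{ij})(\psi_j-\psi_i)^2\le C\tau r_{ij}^2\le Cr_{ij}^4 .
$$

By (6) the sum is at most $C\mathcal E$. Then (5) gives $c\tau\le C\mathcal E$. ∎

**Optimal rates.** Choosing $R$ to balance the two terms of Theorem 1 gives the upper bounds below. The lower bounds are those of Theorem 3.

| Smoothness | Lower bound (lattice) | Upper bound (every quasi-uniform cloud) |
|---|---|---|
| $s=1,\ d=2$ | $h^{2/3}$ | $h^{2/3}\log^{1/3}(1/h)$ |
| $s=1,\ d\ge3$ | $h^{d/(2d-1)}$ | $h^{d/(2d-1)}$ |
| $2\le s<d-1$ | $h^{2sd/(sd+2d-2)}$ | $h^{2sd/(sd+2d-2)}$ |
| $s=d-1\ge2$ | $h^{2d/(d+2)}$ | $h^{2d/(d+2)}\log^{2/(d+2)}(1/h)$ |
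| $s\ge d$ | $h^{2sd/(sd+2d-2)}$ | $h^{2(s+1)/(s+3)}$ |

**Remark 2 (Relation to [1]).** These lower bounds do not contradict the conditional estimate of [1], because our kernels are not tangential components of a flux. They measure the cost of dropping that condition.

## 6 Conclusion

For general monotone kernels, the error of MEEC-Net has a third source besides edge length and model error: the finite supply of edge directions. Its worst-case size is $E_s(\epsilon/h)$, and no quasi-uniform cloud is worse than the cubic lattice by more than a constant factor. A uniform convergence guarantee therefore requires the number of neighbors to grow under refinement.

**Limitations.** We determine the floor for every integer $s\ge1$ and every $d\ge2$. For the rate after optimizing the radius, a logarithmic gap remains when $s=d-1$, and the exponent is open when $s\ge d$.

The lower bounds are worst-case statements. Their kernels may depend on $h$ and $R$ within fixed norm bounds, and weights designed for one known kernel can do better. The upper bound uses the weights of Proposition 1, which differ from the minimum-norm weights of [1]. We do not treat systems, degenerate laws, kernels that depend on the value of the state, or boundary data given only on $\partial\Omega$.

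## Appendix A. Construction of the weights

We prove Proposition 1.

**Volumes.** Fix a cell $Q$. For $x_i\in Q$, let $V_i$ be the set of points of $Q$ whose nearest node in $Q$ is $x_i$. If $H\ge2\sqrt d\,h$, then

$$
Q\cap B(x_i,qh/2)\subset V_i\subset\overline B(x_i,2dh),
$$

so $|V_i|\asymp h^d$. Put $(p,p')_V=\sum_i|V_i|\,p(x_i)p'(x_i)$. By equivalence of norms on $\mathbb Q_{2n}$ and scaling,

$$
\Big|(p,p')_V-\int_Qpp'\Big|\le C\frac hH\|p\|_{L^2(Q)}\|p'\|_{L^2(Q)}\qquad(p,p'\in\mathbb Q_{2n}).
$$

For large $C_0=H/h$, there is therefore a unique $w\in\mathbb Q_{2n}$ with $(w,p)_V=\int_Qp$ for all $p\in\mathbb Q_{2n}$. Testing with $p=w-1$ gives $\|w-1\|_{L^\infty(Q)}\le Ch/H\le\frac12$. The volumes $m_i=|V_i|\,w(x_i)$ are comparable to $h^d$ and have property 1.

**Areas.** Rescale so that $\epsilon=1$. Then $H=C_0/R$, and we take $R_0$ so large that $H\le1/(64\sqrt d)$.

Let $\Pi$ be the cellwise $L^2$ projection onto $\mathbb Q_n$. Define $A_1(x,y)$ by applying $\Pi$ to $J(y-x)$ in both variables. It is symmetric and vanishes for $|x-y|>17/32$. It satisfies $|A_1-J|\le\kappa$ with $\kappa=CH^{n+1}$. If $p$ is a polynomial of degree at most two, then so is $J*p$, and hence

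$$
\int A_1(x,y)p(y)\,dy=\Pi(J*p)(x)=(J*p)(x).
$$

At every $x$, the kernel $A_1(x,\cdot)$ thus has first moment $0$ and second moment $2I$ about $x$.

To restore positivity, let $\Theta$ be the centered tensor-product cubic B-spline with integer knots. Put

$$
A_2(x,y)=\sum_{\substack{k,k'\in\mathbb Z^d\\ H|k-k'|\le3/4}}\Theta(x/H-k)\,\Theta(y/H-k').
$$

Then $0\le A_2\le1$. It equals $1$ for $|x-y|\le11/16$ and vanishes for $|x-y|\ge13/16$.

The standard identity $\sum_k\Theta(x-k)p(k)=(\Theta*p)(x)$ holds for quadratic $p$. It gives $\int A_2(x,y)p(y)\,dy=(\omega*p)(x)$, where

$$
\omega=\Theta_H*\Theta_H*\sum_{H|k|\le3/4}H^d\delta_{Hk},\qquad \Theta_H=H^{-d}\Theta(\cdot/H).
$$

The measure $\omega$ is nonnegative and has cubic symmetry. So $A_2(x,\cdot)$ has first moment $0$ and second moment $2\tau_0I$, with $0\le\tau_0\le C$ independent of $x$.

Put $A=A_1+\kappa A_2$. Then $0\le A-J\le2\kappa$. For $i\ne j$ define

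$$
a_{ij}=\theta\,m_im_jA(x_i,x_j),\qquad \theta=(1+\kappa\tau_0)^{-1}.
$$

On each cell, the product of $A(x_i,\cdot)$ with a quadratic lies in $\mathbb Q_{n+2}\subset\mathbb Q_{2n}$. The sums in (1) therefore equal the corresponding integrals, which proves (1). Property 2 follows from $\kappa\le CR^{-2s-2}$, after enlarging $R_0$. Property 3 is immediate. Undoing the scaling completes the proof. ∎

## Appendix B. The directional quadrature estimate

We prove Lemma 2. Here $\epsilon=1$ and $H\asymp1/R$, and constants may depend on $\rho$.

**Fourier decay.** We claim that

$$
|\widehat\Phi(\xi)|\le C(1+|\xi|)^{-s-1}. \tag{7}
$$

Write $J(r)$ for the radial profile, and let $\mathcal J(t)=\int_0^\infty J(r)r^de^{-irt}\,dr$. This is a Schwartz function. All its moments vanish, because $J$ vanishes near $0$. Polar coordinates give

$$
\widehat\Phi(\xi)=c_d\int_{\mathbb R}\Gamma(t)\,\mathcal J(|\xi|t)\,dt ,
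$$

where $\Gamma$ is the density of the image of $g\,de$ under $e\mapsto e\cdot\xi/|\xi|$.

The function $\Gamma$ is bounded in $L^1(\mathbb R)$ and in $W^{s,\infty}(-\frac12,\frac12)$, uniformly in $\xi$. Subtracting its Taylor polynomial of degree $s-1$ at $0$ does not change the integral. For $|\xi|\ge1$, the range $|t|<\frac12$ then contributes at most

$$
C\int|t|^s|\mathcal J(|\xi|t)|\,dt\le C|\xi|^{-s-1}.
$$

The remaining range contributes a rapidly decreasing term. This proves (7).

**Reduction to a convolution.** Expand $G$ in a Fourier series in its first variable, on a cube containing $B$. The coefficients are functions of $y$ supported in $B$, and their $C^{n+1}$ norms sum to at most $C\|G\|_{C^N}$. Reflecting $\Phi$ is harmless. It therefore suffices to prove

$$
\|\Phi*\omega\|_{L^2(B,\nu)}\le CE_s(R),\qquad \omega=\phi\,(m-\mathcal L),
$$

for $\phi$ supported in $B$ with $\|\phi\|_{C^{n+1}}\le1$.

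Choose a Schwartz function $\varphi$ with $\widehat\varphi=1$ on $|\xi|\le1$ and $\widehat\varphi=0$ on $|\xi|\ge2$. Put $\varphi_\lambda=\lambda^d\varphi(\lambda\,\cdot)$. Let $P_1$ be convolution with $\varphi$. For dyadic $\lambda\ge2$, let $P_\lambda$ be convolution with $\varphi_\lambda-\varphi_{\lambda/2}$. Fix a dyadic $\Lambda\asymp R^{d/(d-1)}$.

**Highest frequencies.** The function $\Phi$ is bounded in $W^{s,\infty}$, and the moments of $\varphi$ of positive order vanish. Hence $\|\Phi-\varphi_\Lambda*\Phi\|_\infty\le C\Lambda^{-s}$. The measure $\omega$ has bounded total variation. So this part of $\Phi$ contributes at most $C\Lambda^{-s}\le CE_s(R)$.

**The frequency pieces.** Put $M_\lambda=\max(1,\lambda/R)^d$. Every cell has $\nu$-mass $H^d$, so

$$
\sup_x\int\lambda^d(1+\lambda|x-y|)^{-d-1}\,d\nu(y)\le CM_\lambda .
$$

By the Schur test, a Schwartz kernel at scale $1/\lambda$ maps $L^2(\nu)$ to $L^2(\mathcal L)$, and $L^2(\mathcal L)$ to $L^2(\nu)$, with norm at most $CM_\lambda^{1/2}$.

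The function $\Phi*P_\lambda\omega$ is unchanged by convolution with $\varphi_{2\lambda}$. So (7) and Plancherel's theorem give

$$
\|\Phi*P_\lambda\omega\|_{L^2(\nu)}\le CM_\lambda^{1/2}\lambda^{-s-1}\|P_\lambda\omega\|_{L^2(\mathcal L)} .
$$

If $\lambda>R$, the Schur bound gives $\|P_\lambda\omega\|_{L^2(\mathcal L)}\le CM_\lambda^{1/2}$.

If $\lambda\le R$, we use that $m-\mathcal L$ annihilates polynomials of degree $n$ on each cell. Taylor expansion on the cells meeting $B$ gives

$$
|P_\lambda\omega(x)|\le C(\lambda H)^{n+1}\int_{B'}\lambda^d(1+\lambda|x-y|)^{-d-1}\,dy ,
$$

where $B'$ is the $1$-neighborhood of $B$. Hence $\|P_\lambda\omega\|_{L^2(\mathcal L)}\le C(\lambda/R)^{n+1}$.

**Summation.** Since $n>s$, the pieces with $\lambda\le\Lambda$ contribute at most

$$
C\sum_{\lambda\le R}\lambda^{-s-1}\Big(\frac\lambda R\Big)^{n+1}+CR^{-d}\sum_{R<\lambda\le\Lambda}\lambda^{d-1-s}.
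$$

The first term is $O(R^{-s-1})$. The second is $O(\Lambda^{-s})$, $O(R^{-d}\log R)$ or $O(R^{-s-1})$, according as $s$ is less than, equal to or greater than $d-1$. In each case the total is $O(E_s(R))$. ∎

## Appendix C. Consistency

We prove Proposition 2. Rescale lengths by $\epsilon$ and volumes by $\epsilon^d$, and multiply $f$ by $\epsilon$. The equation $f=-\nabla\cdot\sigma$ is preserved, and now

$$
|\nabla_x^\beta F|\le C\epsilon^\beta,\qquad |\nabla^jf|\le C\epsilon^{1+j}\quad(0\le j\le\beta).
$$

The support of $v$ lies in a set of diameter $C/\epsilon$. Put $\bar x=(x+y)/2$ and

$$
\Phi(x,\zeta)=J(\zeta)|\zeta|F(x,\zeta/|\zeta|).
$$

Then $\Phi$ is odd in $\zeta$, and $\frac12\int\Phi(x,\zeta)\zeta\,d\zeta=\sigma(x)$. Write $E=E_s(R)$ and

$$
\|v\|_J^2=\frac12\iint J(y-x)\,(v(y)-v(x))^2\,dm\,dm,\qquad V=\epsilon^{-d/2}\|v\|_J .
$$

The claim becomes

$$
\Big|\frac12\iint\Phi(\bar x,y-x)\,(v(y)-v(x))\,dm\,dm-\int fv\,dm\Big|\le C(\epsilon^\beta+E)\,V. \tag{8}
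$$

**Freezing the flux.** Mollify the tensor-product hat function with an even mollifier. This gives smooth $\chi_k=\chi(\cdot-k)\ge0$ for $k\in\mathbb Z^d$, supported in $k+[-2,2]^d$, with $\sum_k\chi_k=1$ and $\sum_kk\chi_k(x)=x$. Put

$$
\tilde\Phi(x,\zeta)=\sum_k\chi_k(x)\,\Phi(k,\zeta).
$$

Then $|\tilde\Phi-\Phi|\le C\epsilon^\beta J(\zeta)$. By Cauchy–Schwarz, replacing $\Phi$ by $\tilde\Phi$ in (8) costs $C\epsilon^\beta V$.

Fix $\chi^*\in C_c^\infty(B(0,1))$ equal to $1$ on $\operatorname{supp}J$, and let $G_k(x,y)=\chi_k(\bar x)\chi^*(y-x)$. Then

$$
\tilde\Phi(\bar x,y-x)=\sum_kG_k(x,y)\,\Phi(k,y-x),
$$

and $G_k$ is supported in $B(k,\rho)\times B(k,\rho)$ with $\rho=2\sqrt d+1$.

**Splitting the test function.** Let $v_k$ be the $m$-average of $v$ on $B(k,1)$, and put

$$
o_k^2=\int_{B(k,4\rho)}|v-v_k|^2\,dm .
$$

Call two balls of radius $1/64$ *linked* if their centers are $5/16$ apart. For large $R_0$, each such ball has $m$-mass comparable to $1$, and $J\ge c$ between linked balls. Any two such balls centered in $B(k,4\rho)$ are joined by a chain of at most $C$ links inside $B(k,4\rho+1)$.

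Cover $B(k,4\rho)$ by boundedly many of these balls and apply the triangle inequality along the chains. This bounds $o_k^2$ by $C$ times the part of $\|v\|_J^2$ in $B(k,4\rho+1)$. Only $O(\epsilon^{-d})$ of the $o_k$ are nonzero. Therefore

$$
\sum_ko_k^2\le C\|v\|_J^2,\qquad \sum_ko_k\le CV .
$$

Put $\tilde v=\sum_kv_k\chi_k$ and $w=v-\tilde v$. Since $|v_{k'}-v_k|\le Co_k$ for $|k'-k|\le2\rho$, we obtain

$$
\|w\|_{L^2(m)}\le C\|v\|_J,\qquad \|\nabla\tilde v\|_{C^N(B(k,\rho))}\le Co_k,\qquad \sum_k|v_k|\le C\epsilon^{-1}V. \tag{9}
$$

The last bound follows by telescoping along a coordinate direction. We estimate the contributions of $w$ and $\tilde v$ to (8) separately.

**The rough part.** By oddness, $w$ contributes

$$
-\int w(x)\Big[\int\tilde\Phi(\bar x,y-x)\,dm(y)+f(x)\Big]\,dm(x).
$$

Apply Lemma 2 to each $G_k$. Their supports have bounded overlap, and $O(\epsilon^{-d})$ of them matter. So replacing $dm(y)$ by $dy$ costs $CE\epsilon^{-d/2}\|w\|_{L^2(m)}\le CEV$. The bracket then equals

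$$
\int\Phi(x+\zeta/2,\zeta)\,d\zeta+f(x)+O(\epsilon^\beta).
$$

Recall that $\int\Phi(x,\zeta)\,d\zeta=0$. If $\beta=1$, both displayed terms are $O(\epsilon)$. If $\beta=2$, Taylor expansion shows that the integral is $\nabla\cdot\sigma(x)+O(\epsilon^2)$, which cancels $f$. In both cases the bracket is $O(\epsilon^\beta)$. So $w$ contributes at most $C(\epsilon^\beta+E)V$.

**The smooth part.** The amplitude $G_k(x,y)(\tilde v(y)-\tilde v(x))$ has $C^N$ norm at most $Co_k$. Write

$$
m\otimes m-\mathcal L\otimes\mathcal L=m\otimes(m-\mathcal L)+(m-\mathcal L)\otimes\mathcal L .
$$

Apply Lemma 2 to both terms, exchanging the variables in the second. Replacing both measures by $\mathcal L$ in the double integral then costs $CE\sum_ko_k\le CEV$.

Integrating $\nabla\tilde v$ along each segment turns the resulting double integral into

$$
\int\nabla\tilde v(x)\cdot\Big[\frac12\int\!\!\int_{-1/2}^{1/2}\tilde\Phi(x-t\zeta,\zeta)\,\zeta\,dt\,d\zeta\Big]\,dx .
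$$

The bracket is $\sigma(x)+O(\epsilon^\beta)$, because the term linear in $t$ cancels when $\beta=2$. By (9), the integral equals

$$
\int\sigma\cdot\nabla\tilde v\,dx+O(\epsilon^\beta V)=\int f\tilde v\,dx+O(\epsilon^\beta V).
$$

It remains to compare $\int f\tilde v\,dx$ with $\int f\tilde v\,dm$. On a cell contained in $B(k,\rho)$, Taylor expansion gives

$$
f=p+O(\epsilon^{1+\beta}),\qquad \tilde v=p'+O(H^{n+1}o_k).
$$

Here $p$ is affine with $|p|\le C\epsilon$ on the cell, and $p'$ has degree at most $n$. The quadrature is exact on $pp'$. Summing over cells and using (9),

$$
\Big|\int f\tilde v\,d(m-\mathcal L)\Big|\le C\epsilon^{1+\beta}\sum_k|v_k|+CH^{n+1}\sum_ko_k\le C(\epsilon^\beta+E)\,V .
$$

This proves (8). ∎

## Appendix D. Gaps between lattice directions

We prove Lemma 3.

**Measure of the gaps.** We claim that for $1\le Z\le T^{1/(d-1)}$,

$$
\int_S\mathbf 1\Big\{\operatorname{dist}(e,\mathcal D_T)>\frac{3c_0}{ZT}\Big\}\,de\ \ge\ c\,\frac{Z^{d-1}}T, \tag{10}
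$$

where $c_0>0$ depends only on $d$.

Use the chart $e=(\alpha,1)/|(\alpha,1)|$ for $\alpha\in[0,1]^{d-1}$. Its Jacobian is bounded below. Let $p\in\mathbb Z^d$ be nonzero. For every $e'\in\mathcal D_T$, either $p\cdot e'=0$ or $|p\cdot e'|\ge1/T$. Hence

$$
p\cdot(\alpha,1)\in I:=\Big[\frac1{4T},\frac1{2T}\Big]\quad\Longrightarrow\quad \operatorname{dist}(e,\mathcal D_T)\ge\frac1{4\sqrt d\,|p|\,T}.
$$

It suffices to show that these slabs, for $|p|\le CZ$, cover a set of $\alpha$ of measure at least $cZ^{d-1}/T$.

*Case $d\ge3$.* Primitive vectors have positive density in $\mathbb Z^{d-1}$. So we can choose $n_Z$ pairwise nonparallel vectors $p'\in\mathbb Z^{d-1}$ with $0<|p'|\le Z$, where $cZ^{d-1}\le n_Z\le Z^{d-1}$.

Each event $\{p'\cdot\alpha\in I+\mathbb Z\}$ has measure $1/(4T)$ and is covered by slabs with $|p|\le CZ$. These events are pairwise independent, because $\alpha\mapsto(p'\cdot\alpha,\,p''\cdot\alpha)$ is a surjective homomorphism of tori. Since $n_Z\le T$, Bonferroni's inequality bounds the measure of their union below by

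$$
\frac{n_Z}{4T}-\frac12\Big(\frac{n_Z}{4T}\Big)^2\ge\frac{n_Z}{8T}.
$$

*Case $d=2$.* Take $p=(k,-j)$ with $0\le j<k\le Z$ and $\gcd(j,k)=1$. The slabs are the intervals $(j+I)/k\subset[0,1]$. A larger fraction of denominator at most $Z\le T$ exceeds $j/k$ by at least $1/(kT)$, so these intervals are disjoint. Their total length is $\frac1{4T}\sum_{k\le Z}\phi_{\rm E}(k)/k\ge cZ/T$, where $\phi_{\rm E}$ is Euler's totient function.

This proves (10).

**The functions.** For dyadic $Z$ with $1\le Z\le T^{1/(d-1)}$, put $\delta=c_0/(ZT)$. Let $\varrho_\delta\ge0$ be a radial mollifier supported in $B(0,\delta)\subset\mathbb R^d$. Define

$$
g_Z=\delta^s\,\varrho_\delta*\mathbf 1\{\operatorname{dist}(\cdot,\mathcal D_T)>2\delta\},
$$

restricted to $S$. This function has cubic symmetry and satisfies $0\le g_Z\le\delta^s$. It vanishes on $\mathcal D_T$ and equals $\delta^s$ at distance more than $3\delta$ from it. By (10),

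$$
\bar g_Z\ge c\,T^{-s-1}Z^{d-1-s}.
$$

The derivatives of $g_Z$ of orders $1$ to $s$ are bounded by $C$. They are supported where $\delta\le\operatorname{dist}(\cdot,\mathcal D_T)\le3\delta$. As $Z$ runs over dyadic values, each point lies in at most two of these sets. So $g=\sum_Zg_Z$ is bounded in $W^{s,\infty}$, and

$$
\bar g\ge c\,T^{-s-1}\sum_{Z\le T^{1/(d-1)}}Z^{d-1-s}\ge cE_s(T).
$$

Finally, let $g^*$ be the term with the largest $Z$. For this term $\delta\asymp T^{-d/(d-1)}$ and $Z^{d-1}\asymp T$. Hence $\bar g^*\asymp\|g^*\|_\infty\asymp T^{-sd/(d-1)}$. ∎
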